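# Replay without Exemplars: Minimax Memory for Macro-AUC in Imbalanced Multi-Label Continual Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Label Continual Learning (MLCL), labels arrive task by task, and forgetting is usually countered with a buffer of raw examples. We determine how much memory is needed to match joint training in Macro-AUC when each task also supplies fresh unlabeled inputs. These come from a fixed unknown distribution that dominates every class-conditional distribution up to a factor $1/\tau$. This holds, for example, when the tasks share an input distribution and all label frequencies lie in $[\tau,1-\tau]$.

Consider any shared-backbone network whose parameters take $W$ bits, with arbitrary label noise and enough examples per label to fit a backbone. We prove that carrying $O(W\log(1/\tau)/\epsilon^2)$ bits between tasks suffices to stay within $\epsilon$ of the best network after every task, however large the inputs are. The learner stores labels and regenerates their inputs. It uses polynomially many samples but is not computationally efficient. Furthermore, we give a distillation method that is efficient given exact training oracles and loses only a factor $O(\log^2W)$ in memory. Finally, for $\epsilon\le0.01$ and backbones of at least logarithmic size, we prove a matching lower bound for a worst-case architecture. It holds for every learner that outputs a network of that architecture.

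## 1 Introduction

Continual Learning (CL) asks a model to absorb a sequence of tasks without losing the earlier ones. In Multi-Label Continual Learning (MLCL), each task introduces new labels and annotates its inputs for those labels only (Kim et al. 2020; Dong et al. 2023). The labels share a backbone. A new task may call for a different backbone, and the heads of all old labels must then be refitted without their data.

Most labels are rare, which makes Macro-AUC a natural measure. Wu et al. (2023) showed that its generalization bounds are governed by the label-wise imbalance $\tau$. Zhang et al. (2025) carried this analysis to MLCL. They proposed a reweighted margin loss (RLDAM) and a buffer that retains each label's ratio of positives to negatives. Their bound concerns kernel classes without a shared backbone. Its estimation terms require order $1/(\tau\epsilon^2)$ stored inputs per task, and its other terms are not shown to vanish. The question behind that work remains open: *what, and how much, must be remembered to do as well as joint training?*

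General lower bounds are discouraging. Chen et al. (2022) proved that CL can require as many bits as storing a training set for every task. However, MLCL has additional structure: its tasks typically annotate one population, from which new inputs keep arriving. Zhang et al. (2025) noted that label counts are much cheaper to store than inputs. We show that, in this situation, the inputs need not be stored at all.

A label seems useless without its input. Moreover, the old inputs may never recur, and their distribution is unknown and may be too complex to store. Our first method, Label-Only Replay (LOR), overcomes this by constructing *the same* synthetic inputs from independent unlabeled samples at every task. Only the labels of these synthetic inputs have to be remembered.

Our second method, Hierarchical Ensemble Distillation (HED), uses pseudo-labels. The danger here is that errors compound as students become teachers. We show that each distillation's approximation error is paid for by a rise in pseudo-label entropy. The total available rise is only $\ln(e/\tau)$ after normalization.

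Our contributions are as follows. They concern networks of $W$ bits, the data model of Assumption 1, and learners that must output a network of the given architecture.

1. LOR matches joint training within $\epsilon$ using $O(W\log(1/\tau)/\epsilon^2)$ bits, for every architecture (Theorem 1).
2. HED does so with an extra factor $O(\log^2W)$, and is efficient given training oracles (Theorem 2).
3. The first bound is minimax optimal under mild size conditions (Theorem 3). Without unlabeled data, the worst-case memory for $B$-bit inputs is instead $\Theta(WB/\epsilon^2)$, under further size conditions (Corollary 1).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ for the indicator function. For a signed measure $\nu$ and a function $a$, let $\nu(a)=\sum_x\nu(x)a(x)$. Inequalities between measures are pointwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Throughout, $\epsilon\in(0,1]$, $\tau\in(0,1/2]$, $\eta=\epsilon/40$ and $\Lambda=\ln(e/\tau)$.

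### 2.1 Problem Setup

**Architecture.** The input space $\mathcal X$ has at most $2^B$ elements. There are at most $2^D$ backbones $h$ and at most $2^b$ heads $g$, where $B,D,b\ge1$ are integers. Each pair defines a scorer $f_{h,g}:\mathcal X\to V$, where $V\subset\mathbb R$ and $|V|\le2^b$. The map $(h,g)\mapsto f_{h,g}$ is arbitrary. A *network* consists of one backbone and one head per label. With $K$ labels, its size is
$$W=D+Kb.$$

**Tasks.** The labels $[K]$ are divided into $T$ nonempty consecutive tasks, and the first $t$ tasks contain the labels $[K_t]$. Label $k$ has positive and negative class-conditional distributions $P_k^+$ and $P_k^-$. We make no realizability assumption.

**Assumption 1 (For MLCL with unlabeled data).**

1. There is an unknown distribution $P$ with $P_k^\pm\le P/\tau$ for all $k$.
2. Task $t$ supplies $n$ draws from each of $P_k^+$ and $P_k^-$ for each of its labels, and $N$ unlabeled draws from $P$. All draws are independent.

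Part (1) holds if every task annotates inputs from $P$ and all label frequencies lie in $[\tau,1-\tau]$. The task's own inputs can then serve as unlabeled data, since Theorems 1 and 2 do not use independence between different lists. Part (1) also holds for *any* task sequence with $\tau=1/(2K)$, if $P$ is the uniform mixture of all class-conditional distributions.

**Learners.** A learner with memory $S$ carries a state in $\{0,1\}^S$ between tasks. At task $t$, it applies a randomized map to the state and the current data. This produces a new state and a network for $[K_t]$. The learner knows the architecture, $\tau$, $\epsilon$ and the division into tasks. Working memory within a task is not counted.

### 2.2 Evaluation Measure

Let $\kappa(u,v)=[\![u>v]\!]+\frac12[\![u=v]\!]$. The Macro-AUC of a network after task $t$ is
$$\frac1{K_t}\sum_{k\le K_t}\sum_{x,x'}P_k^+(x)P_k^-(x')\,\kappa\big(f_{h,g_k}(x),f_{h,g_k}(x')\big).\tag{1}$$
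A learner is **$\epsilon$-optimal** if the following holds on every problem satisfying Assumption 1. With probability at least $0.99$, for all $t$ simultaneously, its network is within $\epsilon$ of the maximum of (1) over all networks.

## 3 Method

Both methods maintain a surrogate for each class-conditional distribution, and maximize (1) with the surrogates substituted. For an index $j=(k,\pm)$, write $Q_j=P_k^\pm$, and let $\hat Q_j$ be its empirical distribution. Let $I^t$ contain the indices of task $t$, and let $J_t=I^1\cup\dots\cup I^t$. Let $\hat P^t$ be the empirical distribution of the unlabeled data of task $t$.

Surrogates are judged by *threshold tests*. Define
$$\mathcal A_h=\big\{x\mapsto\pm(2[\![f_{h,g}(x)\ge v]\!]-1):\ g\text{ a head},\ v\in V\big\},$$
and put $\mathcal A=\bigcup_h\mathcal A_h$ and $\mathcal C=\operatorname{conv}\mathcal A$. Each $\mathcal A_h$ contains the constants $\pm1$ and has at most $2^{2b+1}$ elements. For a signed measure $\nu$ and a family $(\nu_j)_{j\in I}$, define the seminorms
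$$\|\nu\|_h=\max_{a\in\mathcal A_h}\nu(a),\qquad\|\nu\|_{\mathcal A}=\max_h\|\nu\|_h,\qquad\|(\nu_j)\|_I=\max_h\sum_{j\in I}\|\nu_j\|_h.$$
In the last one, all indices use the same backbone. This is why the size of the backbone is not multiplied by the number of labels in our bounds.

### 3.1 Label-Only Replay

**Regenerating the inputs.** Let $H$ denote entropy in nats, and set $\lambda=B/(\tau\eta)$. Define
$$d(\mu,\nu)=\sup_{u\in\mathcal C,\,|\theta|\le1}\big|(\mu-\nu)\big((u-\theta)_+\big)\big|,\qquad\mu^t=\arg\min_\mu\big\{\lambda\,d(\mu,\hat P^t)-H(\mu)\big\},\tag{2}$$
where $\mu$ ranges over distributions on $\mathcal X$. The samples of different tasks may be disjoint. Nevertheless, the entropy term makes the distributions $\mu^t$ close in total variation.

A *correlated sampler* is a random map $Z$ from distributions to inputs such that
$$Z(\mu)\sim\mu,\qquad\Pr[Z(\mu)\ne Z(\mu')]\le\|\mu-\mu'\|_1.\tag{3}$$
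Take independent correlated samplers $Z_{j,i}$ and independent uniform variables $U_{j,i}\in[0,1]$, for all $j$ and $i\ge1$. Call this collection $\omega$. With high probability, the synthetic input $Z_{j,i}(\mu^t)$ is the same at every task. Appendix B.3 replaces $\omega$ by a short seed, which is counted in the memory.

**Storing the labels.** We label the synthetic inputs so that the positive ones imitate $Q_j$. Each index keeps
$$s_t=\big\lceil15(D/K_t+b)/\eta^2\big\rceil$$
positives. This quota does not increase with $t$.

> **Algorithm 1: Label-Only Replay, at task $t$.**
>
> 1. Compute $\mu^t$ by (2).
> 2. For each $j\in I^t$, choose a distribution $\tilde Q_j\le\mu^t/\tau$ minimizing $\|\hat Q_j-\tilde Q_j\|_{\mathcal A}$. Break ties by a fixed rule.
> 3. For each $j\in I^t$ and $i\ge1$, put $x=Z_{j,i}(\mu^t)$ and $y_{j,i}=[\![U_{j,i}<\tau\tilde Q_j(x)/\mu^t(x)]\!]$.
> 4. For each $j\in J_t$, cut the bit string $y_j$ after its $s_t$-th one. Store these strings.
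> 5. For each $j\in J_t$, let $\check Q_j$ be the empirical distribution of the inputs $Z_{j,i}(\mu^t)$ over stored positions with $y_{j,i}=1$. Output a network maximizing (1) for the surrogates $\check Q_j$.

### 3.2 Hierarchical Ensemble Distillation

**The distillation loss.** Define
$$\psi(z)=\tau^{-1}\ln(1-\tau+\tau e^z),\qquad w(z)=\psi'(z)=\frac{e^z}{1-\tau+\tau e^z}.$$
Thus $\tau w$ is a sigmoid with $\tau w(0)=\tau$. A logit function $z:\mathcal X\to\mathbb R$ defines the measures $P_z=w(z)P$ and $\hat P^t_z=w(z)\hat P^t$. Set
$$L=1+\lceil\log_2\min\{T,D\}\rceil,\quad R=\Lambda/\eta,\quad m=\lceil27RL/\eta\rceil,\quad\xi=\eta/(15L).$$

For an index set $I$, let $\mathcal A^I=\bigcup_h\mathcal A_h^I$ be the set of tuples of tests that share a backbone. Given teacher measures $(\hat\nu_j)_{j\in I}$, consider
$$\mathcal L(u)=\sum_{j\in I}\Big(\min_{c\in\mathbb R}\big\{\hat P^t(\psi(u_j+c))-c\big\}-\hat\nu_j(u_j)\Big),\qquad u\in R\operatorname{conv}\mathcal A^I.\tag{4}$$
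For a normalized teacher given by soft labels, this is a rescaled binary cross-entropy, up to a constant. The optimal intercept $c_j(u)$ makes the student's average pseudo-label equal to $\tau$.

The routine $\mathtt{Distill}$ runs $m$ Frank–Wolfe steps on (4), starting at zero, with step sizes $2/(i+1)$ for $i\in[m]$. Among these $m$ iterates, it selects the one $u$ with the smallest duality gap. It rounds each $c_j(u)$ toward zero to a multiple $c_j'$ of $\xi$, and returns the logits $z_j'=u_j+c_j'$. The resulting *block* is an ensemble of at most $m$ networks.

> **Algorithm 2: Hierarchical Ensemble Distillation, at task $t$.**
>
> 1. Apply $\mathtt{Distill}$ to $(\hat Q_j)_{j\in I^t}$, creating a block of level $1$.
> 2. While two blocks have the same level $l<L$, apply $\mathtt{Distill}$ to the union of their indices. Use the teachers $\hat P^t_{z_j}$ given by their logits $z_j$. Replace the two blocks by the result, at level $l+1$.
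> 3. Store the blocks. Output a network maximizing (1) for the surrogates $\hat P^t_{z_j}$ given by the current logits.

HED uses two exact training oracles on weighted finite samples. The *classification oracle* maximizes $\sum_j\nu_j(a_j)$ over $a\in\mathcal A^I$, for given signed measures $\nu_j$. The *ranking oracle* maximizes (1).

## 4 Theoretical Analyses

**For Label-Only Replay.** Our main result is a memory bound that does not depend on the size of an input.

**Theorem 1 (Learning guarantee of LOR, full proof in Appendix B).** *Suppose Assumption 1 holds. For every architecture, LOR with a stored seed is $\epsilon$-optimal with*
$$S=O\Big(\frac{W\log(1/\tau)}{\epsilon^2}\Big),\qquad n=O\Big(\frac{D+b+\log K}{\epsilon^2}\Big),\qquad N=\operatorname{poly}(W,B,1/\tau,1/\epsilon).$$

**For Hierarchical Ensemble Distillation.** A small loss in memory buys oracle efficiency. It also removes the dependence of $N$ on $B$.

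**Theorem 2 (Learning guarantee of HED, full proof in Appendix C).** *Suppose Assumption 1 holds. For every architecture, HED is $\epsilon$-optimal with $n$ as in Theorem 1 and*
$$S=O\Big(\frac{(LD+Kb)\,L\log(1/\tau)}{\epsilon^2}\Big),\qquad N=O\Big(\frac{L^2\Lambda^2(D+b+\log T)}{\tau^2\epsilon^4}\Big).$$
*It makes $O(TL\Lambda/\epsilon^2)$ calls to the classification oracle and $T$ calls to the ranking oracle. Its remaining work consists of polynomially many network evaluations, elementary real operations and solutions of monotone equations in one variable.*

**For arbitrary learners.** The bound of Theorem 1 cannot be improved in general.

**Theorem 3 (Matching lower bound, full proof in Appendix D).** *Let $\epsilon\le0.01$, $K\ge2$, $b\ge1$ and $D\ge4\log_2(1/(\tau\epsilon))$. Suppose some task ends at label $\lfloor K/2\rfloor$. There is an architecture with parameters $D,b$ for which every $\epsilon$-optimal learner has*
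$$S=\Omega\Big(\frac{W\log(1/\tau)}{\epsilon^2}\Big).$$
*This holds for all $n$ and $N$, even when $P$ is known and the labels are deterministic functions of the input.*

**Corollary 1 (The value of unlabeled data).** *Let $\epsilon\le0.01$, $K\ge2$, $B\ge2\log_2(W/\epsilon^2)$ and $D\ge3B$, and suppose some task ends at label $\lfloor K/2\rfloor$. Consider arbitrary class-conditional distributions and sufficiently many samples. Without unlabeled data, the memory needed for $\epsilon$-optimality on a worst-case architecture is $\Theta(WB/\epsilon^2)$. With unlabeled draws from the uniform mixture of all class-conditional distributions, it is $O(W\log K/\epsilon^2)$.*

**Remark.** These results have four consequences.

**(1) The memory is the entropy of the labels.** A sample of $W/(\tau\epsilon^2)$ inputs contains about $W/\epsilon^2$ positives. Its label string has entropy of order $W\log(1/\tau)/\epsilon^2$, which is the bound of Theorem 1.

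**(2) Approximation errors of pseudo-labels do not pile up.** In Lemma 6, they total at most $\Lambda/R$ per index along any sequence of distillations. Only optimization, sampling and rounding errors accumulate. The hierarchy is there to control those.

**(3) Other losses are also preserved.** Both proofs show that the surrogates are within $5\eta|J_t|$ of the truth in $\|\cdot\|_{J_t}$. A monotone function of $f_{h,g}$ with values in $[0,\beta]$ lies in $\beta\operatorname{conv}\mathcal A_h$. Hence the RLDAM risk of every network, with a monotone base loss in $[0,\beta]$, is preserved within $\beta\epsilon/4$.

**(4) One old checkpoint is not enough in the worst case.** By Theorem 3, the memory must hold the equivalent of $\Omega(\log(1/\tau)/\epsilon^2)$ networks, even for two tasks.

## 5 Related Work

**Continual Learning.** The closest theoretical work is Chen et al. (2022). For realizable classes of VC dimension $d$, they prove a worst-case lower bound of $\Omega(TdB/\epsilon)$ bits. Their learner must be accurate on each task, may be improper, and receives no unlabeled data from a common distribution. Our results do not contradict that bound. Knoblauch and Diethe (2026) prove perfect-memory results for exact CL with Boolean clauses. Xu (2027) gives nearly tight bit bounds for protective low-rank updates in regression. Peng et al. (2026) give recovery guarantees for regression with a common true predictor.

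Distillation from an old model goes back to Li and Hoiem (2017). Lee et al. (2019) and Smith et al. (2021) showed empirically that unlabeled data can substitute for stored examples. To our knowledge, the optimal memory in this setting was not known, nor was an agnostic guarantee for distillation with arbitrary architectures.

**Multi-Label Continual Learning.** Kim et al. (2020) and Liang and Li (2022) balance the labels in the buffer, while Zhang et al. (2025) preserve their original ratios. Dong et al. (2023) restore missing labels by pseudo-labeling. Theorem 2 gives a provable form of the latter idea.

**Techniques.** Lemma 3(c) is the minimax proof of the dense model theorem (Reingold et al. 2008). LOR also uses correlated sampling (Kleinberg and Tardos 2002), its connection to replicable learning (Bun et al. 2023), coding by rejection sampling (Harsha et al. 2007), and seed reduction (Newman 1991).

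Ensembles that imitate a target on all tests appear in Trevisan et al. (2009), in multiaccuracy (Hébert-Johnson et al. 2018), and in regularized maximum entropy (Dudík et al. 2007). HED uses the merging schedule of Bentley and Saxe (1980). Charging error to a decreasing potential is familiar from streaming sketches (Misra and Gries 1982; Liberty 2013).

## 6 Conclusion and Discussion

We have determined, up to constants, the worst-case memory needed to match joint training in Macro-AUC when tasks supply unlabeled data from a common distribution. It grows linearly with the model size and logarithmically with the imbalance, and it does not depend on the size of an input. Ensemble distillation approaches this optimum using training oracles.

The results have limitations. Each label needs enough examples to fit a backbone, so few-shot tasks are not covered. LOR is inefficient and uses a large data-independent table. The oracles of HED can be computationally hard. The lower bound concerns a worst-case architecture and learners that deploy a network of it. It remains open whether an oracle-efficient learner can avoid the factor $L^2$.

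# Appendix

## A Basic Lemmas

**Lemma 1 (From surrogates to Macro-AUC).** *Let $Q_j'$ be nonnegative measures of mass at most $2$, with $\|Q-Q'\|_{J_t}\le5\eta|J_t|$. Any network maximizing (1) for $Q'$ is within $\epsilon$ of optimal for $Q$.*

*Proof.* Fix $f=f_{h,g}$ and $v\in V$. The functions $[\![f\ge v]\!]$ and $[\![f>v]\!]$ and their complements lie in $\operatorname{conv}\mathcal A_h$. So do $\kappa(f(\cdot),v)$ and $\kappa(v,f(\cdot))$.

Replace the two class-conditional distributions of label $k$ one at a time. Its AUC changes by at most
$$2\|Q_{k,+}-Q'_{k,+}\|_h+2\|Q_{k,-}-Q'_{k,-}\|_h.$$
Since $|J_t|=2K_t$, the value (1) of every network changes by at most $20\eta$. The maximizer therefore loses at most $40\eta=\epsilon$. ∎

**Lemma 2 (Uniform convergence).** *Let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $|\phi(0)|\le1$, and let $\rho\ge1$. Let $\hat\nu$ be the empirical distribution of $N$ independent draws from $\nu$. With probability at least $1-\delta$,*
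$$\sup_{z\in\rho\mathcal C,\ a\in\mathcal A}|(\hat\nu-\nu)(a\,\phi(z))|=O\Big(\rho\sqrt{\frac{D+b+\ln(1/\delta)}N}\Big).$$

*Proof.* Fix $a$ and symmetrize. Since $a$ takes values in $\{\pm1\}$, multiplying by it does not change the law of the Rademacher signs. The constant $\phi(0)$ contributes $O(N^{-1/2})$. Apply the contraction inequality to $\phi-\phi(0)$.

A linear functional is maximized over $\mathcal C$ at an element of $\mathcal A$. Massart's finite-class lemma therefore bounds the expected supremum over $z$ by $O(\rho\sqrt{\ln|\mathcal A|/N})$. The functions are bounded by $2\rho$. McDiarmid's inequality and a union bound over $a$ complete the proof, because $|\mathcal A|\le2^{D+2b+1}$. ∎

Taking $\phi\equiv1$, the stated choice of $n$ ensures that, with probability at least $0.998$,
$$\|\hat Q_j-Q_j\|_{\mathcal A}\le\eta\quad\text{for all }j.\tag{5}$$

## B Proof of Theorem 1

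First identify inputs on which all scorers agree. This preserves Assumption 1 and all AUC values. We may thus assume $B\le b2^{D+b}$, so that $\log B=O(W)$.

### B.1 The Regenerated Distribution

**Lemma 3.** *The distributions in (2) satisfy:*

*(a) $d(\mu^t,\hat P^t)\le\tau\eta$.*

*(b) $\|\mu^t-\mu^{t'}\|_1^2\le2\lambda\,d(\hat P^t,\hat P^{t'})$.*

*(c) For every distribution $Q\le P/\tau$, there is a distribution $Q'\le\mu^t/\tau$ with $\|Q-Q'\|_{\mathcal A}\le d(\mu^t,P)/\tau$.*

*Proof.* (a) Compare $\mu^t$ with $\hat P^t$ in (2). This gives $\lambda d(\mu^t,\hat P^t)\le H(\mu^t)\le B$.

(b) Let $F$ and $F'$ be the objectives at tasks $t$ and $t'$. Negative entropy is $1$-strongly convex in $\ell_1$ on the simplex, and $d$ is convex in its first argument. Hence
$$F(\mu^{t'})-F(\mu^t)\ge\tfrac12\|\mu^t-\mu^{t'}\|_1^2,\qquad F'(\mu^t)-F'(\mu^{t'})\ge\tfrac12\|\mu^t-\mu^{t'}\|_1^2.$$
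Add these inequalities and use $|F-F'|\le\lambda d(\hat P^t,\hat P^{t'})$.

(c) Fix $u\in\mathcal C$. Choose $\theta\in[-1,1]$ with $\mu^t\{u>\theta\}\le\tau\le\mu^t\{u\ge\theta\}$. Let $Q_u$ equal $\mu^t/\tau$ on $\{u>\theta\}$, and put its remaining mass on $\{u=\theta\}$, subject to $Q_u\le\mu^t/\tau$. Then
$$Q_u(u)=\theta+\tau^{-1}\mu^t((u-\theta)_+),\qquad Q(u)\le\theta+\tau^{-1}P((u-\theta)_+).$$
Thus $\max_{u\in\mathcal C}\min_{Q'}(Q-Q')(u)\le d(\mu^t,P)/\tau$, where $Q'$ ranges over distributions below $\mu^t/\tau$. Both sets are compact and convex, and the payoff is affine in each variable. The minimax theorem gives the claim. ∎

For completeness, we construct the sampler in (3). Draw independent uniform pairs $(x_l,v_l)\in\mathcal X\times[0,1]$. Let $Z(\mu)$ be the first $x_l$ with $v_l<\mu(x_l)$, so that $Z(\mu)\sim\mu$. The first pair accepted by $\mu$ or $\mu'$ is accepted by both with probability
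$$\frac{\sum_x\min\{\mu(x),\mu'(x)\}}{\sum_x\max\{\mu(x),\mu'(x)\}}\ge1-\|\mu-\mu'\|_1.$$

### B.2 Analysis for Fixed Data

Set
$$M=\lceil32W/\eta^2\rceil,\qquad M'=\lceil2M/\tau\rceil,\qquad\xi_0=\lambda^{-1}(4000KTM')^{-2}.$$
Note that $\xi_0\le\tau\eta$.

After task $t$, concatenate the stored strings. The result contains $M_t=2K_ts_t\le M$ ones. It can be parsed uniquely, because each string ends at its $s_t$-th one. If its length is at most $M'$, we encode the positions of the ones using
$$\Big\lceil\log_2\sum_{i\le M}\binom{M'}{i}\Big\rceil\le M\log_2(3e/\tau)+1\tag{6}$$
bits. Otherwise we declare an *overflow* and write an arbitrary state.

Call a data sequence *regular* if $d(\hat P^t,\hat P^{t'})\le2\xi_0$ for all $t,t'$. Call $\omega$ *bad* for the sequence if, at some $t$, there is an overflow or $\|\tilde Q-\check Q\|_{J_t}>\eta|J_t|$. Both notions depend only on the data and $\omega$, and not on the underlying distributions.

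**Lemma 4.** *For every fixed regular data sequence, $\Pr[\omega\text{ is bad}]\le0.002$.*

*Proof.* The data determine all $\mu^t$ and $\tilde Q_j$. Let $t(j)$ be the task of index $j$. By step 3 of Algorithm 1, the bits $y_{j,i}$ are independent Bernoulli$(\tau)$ variables. The inputs $Z_{j,i}(\mu^{t(j)})$ at the successive ones of $y_j$ are independent draws from $\tilde Q_j$. They are also independent across $j$.

*Overflow.* The concatenated string is distributed as a Bernoulli$(\tau)$ sequence stopped at its $M_t$-th one. By the Chernoff bound, an overflow ever occurs with probability at most
$$T\Pr[\operatorname{Bin}(M',\tau)<M]\le Te^{-M/4}<10^{-4},$$
where we used $T\le K\le W$.

*Regeneration.* Lemma 3(b) gives $\|\mu^t-\mu^{t'}\|_1\le1/(2000KTM')$. Apply (3) and a union bound over at most $2KTM'$ triples $(j,i,t)$. With probability at least $0.999$,
$$Z_{j,i}(\mu^t)=Z_{j,i}(\mu^{t(j)})\quad\text{for all }j,\ t\text{ and }i\le M'.$$

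*Sampling.* Let $\bar Q_j$ be the empirical distribution of the original inputs at the first $s_t$ ones of $y_j$. Fix $a\in\mathcal A^{J_t}$. By Hoeffding's inequality,
$$\Pr\Big[\sum_{j\in J_t}(\tilde Q_j-\bar Q_j)(a_j)>\eta|J_t|\Big]\le e^{-M_t\eta^2/2}\le e^{-15(D+K_tb)}.$$
There are at most $2^{D+2K_t(2b+1)}\le e^{6(D+K_tb)}$ such tuples. Since $D+K_tb\ge t+1$, a union bound over tuples and tasks gives failure probability at most $\sum_{t\ge1}e^{-9(t+1)}<10^{-4}$.

Outside these three failure events, $\check Q_j=\bar Q_j$ at every task, and $\omega$ is not bad. ∎

### B.3 Removing the Shared Randomness

Apply Lemma 2 with $\phi(z)=z_+$, $\rho=2$ and $a=1$. For $N=O((D+b+\log T)/\xi_0^2)$, with probability at least $0.998$,
$$d(\hat P^t,P)\le\xi_0\quad\text{for all }t.\tag{7}$$
This $N$ is polynomial in $W$, $B$, $1/\tau$ and $1/\epsilon$.

There are at most $2^\Sigma$ data sequences, where $\Sigma=B(2Kn+TN)$. Draw $r$ independent copies of $\omega$. For a fixed regular sequence, Lemma 4 and Hoeffding's inequality show that more than $0.005r$ copies are bad with probability at most $e^{-2r(0.003)^2}$.

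Take $r=O(\Sigma)$ large enough for a union bound over all sequences. Then there is a fixed list of $r$ copies in which at most a $0.005$ fraction is bad for each regular sequence. We build this data-independent list into the learner. The learner chooses a uniform index into it at the start and keeps that index in its state. This costs
$$\lceil\log_2r\rceil=O\big(\log(BW/(\tau\epsilon))\big)=O\big(W+\log(1/(\tau\epsilon))\big)$$
bits. Together with (6), this proves the memory bound.

### B.4 Completing the Proof

Suppose (5) and (7) hold. The data are then regular, and Lemma 3(a) gives $d(\mu^t,P)\le2\tau\eta$. By Lemma 3(c), some feasible distribution in step 2 is within $2\eta$ of $Q_j$, and hence within $3\eta$ of $\hat Q_j$. Therefore $\|Q_j-\tilde Q_j\|_{\mathcal A}\le4\eta$.

If the chosen copy of $\omega$ is not bad, then $\|Q-\check Q\|_{J_t}\le5\eta|J_t|$ for all $t$, and Lemma 1 applies. The total failure probability is at most $0.002+0.002+0.005<0.01$. ∎

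## C Proof of Theorem 2

Apply Lemma 2 with $\phi=\tau w$ and $\rho=2R$. For the stated $N$, with probability at least $0.998$,
$$\|\hat P_z^t-P_z\|_{\mathcal A}\le\xi\quad\text{for all }t\text{ and all }z\in2R\mathcal C.\tag{8}$$
We work on the intersection of (5) and (8). Since (8) is uniform in $z$, it also covers logits fitted on the current sample.

### C.1 The Entropy Potential

Let $\varphi(p)=p\ln\frac p\tau+(1-p)\ln\frac{1-p}{1-\tau}$. For a measure $0\le\nu\le P/\tau$, define
$$\Phi(\nu)=\frac1\tau\sum_{x:P(x)>0}P(x)\,\varphi\Big(\frac{\tau\nu(x)}{P(x)}\Big).$$

**Lemma 5.** *We have $\Phi\ge0$, and $\Phi(\nu)\le\Lambda$ whenever $\nu$ is a distribution. Moreover, for every $z:\mathcal X\to\mathbb R$,*
$$(\nu-P_z)(z)\le\Phi(\nu)-\Phi(P_z).$$

*Proof.* The function $\varphi$ is nonnegative and convex, so $\varphi(p)\le p\varphi(1)+(1-p)\varphi(0)$. If $\nu$ is a distribution, the $P$-average of $\tau\nu/P$ equals $\tau$. Thus
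$$\Phi(\nu)\le\ln\frac1\tau+\frac{1-\tau}\tau\ln\frac1{1-\tau}\le\Lambda.$$
Direct calculation gives $\varphi'(\tau w(z))=z$. Convexity then yields $\varphi(p)-\varphi(\tau w(z))\ge z\,(p-\tau w(z))$. Put $p=\tau\nu(x)/P(x)$ and sum against $P/\tau$. ∎

### C.2 One Distillation

We use Theorem 2 of Jaggi (2013) in the following form. Consider a convex differentiable function $\mathcal L$ on a compact convex set. Suppose that
$$\mathcal L(u+\gamma(s-u))\le\mathcal L(u)+\gamma\langle s-u,\nabla\mathcal L(u)\rangle+\gamma^2C_f/2$$
for all feasible $u,s$ and all $\gamma\in[0,1]$. After $m\ge2$ Frank–Wolfe steps with our step sizes, one of the $m$ iterates has duality gap
$$\max_s\langle u-s,\nabla\mathcal L(u)\rangle\le\frac{27C_f}{4(m+2)}.$$

**Lemma 6 (Error is charged to the potential).** *Let $0\le\nu_j\le P/\tau$ and $|\nu_j(1)-1|\le3\xi$ for $j\in I$. Run $\mathtt{Distill}$ with teachers satisfying $\|\hat\nu_j-\nu_j\|_{\mathcal A}\le\zeta$. Then $z_j'\in2R\mathcal C$, and the measures $\nu_j'=P_{z_j'}$ satisfy $0\le\nu_j'\le P/\tau$, $|\nu_j'(1)-1|\le3\xi$ and*
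$$\|\nu-\nu'\|_I\le\frac1R\sum_{j\in I}\big(\Phi(\nu_j)-\Phi(\nu_j')\big)+|I|\Big(\frac{27R}m+2\zeta+12\xi\Big).$$

*Proof.* Write $\hat P=\hat P^t$ and $z_j=u_j+c_j(u)$. The intercept is the unique solution of $\hat P(w(u_j+c))=1$. Since $w$ is increasing, $w(0)=1$ and $|u_j|\le R$, we have $|c_j(u)|\le R$.

By implicit differentiation, the $j$-th summand of (4) has first derivative $(\hat P_{z_j}-\hat\nu_j)(v)$ in direction $v$. Its second derivative is
$$\hat P(\psi''(z_j)v^2)-\frac{\hat P(\psi''(z_j)v)^2}{\hat P(\psi''(z_j))}.$$
This is nonnegative by Cauchy–Schwarz. It is at most $\|v\|_\infty^2$, because $\psi''=w(1-\tau w)\le w$ and $\hat P(w(z_j))=1$. So $\mathcal L$ is convex, and we may take $C_f=4R^2|I|$. The selected iterate therefore satisfies
$$\sum_{j\in I}(\hat\nu_j-\hat P_{z_j})(Ra_j-u_j)\le27R^2|I|/m\quad\text{for all }a\in\mathcal A^I.\tag{9}$$

Rounding keeps $|c_j'|\le R$, so $z_j'\in2R\mathcal C$. Since $0<(\ln w)'<1$, we have $\|\hat P_{z_j'}-\hat P_{z_j}\|_1\le e^\xi-1\le2\xi$. With (8), this gives $\|\nu_j'-\hat P_{z_j}\|_{\mathcal A}\le3\xi$. In particular, $|\nu_j'(1)-1|\le3\xi$. Also, $0\le\nu_j'\le P/\tau$ because $0<w<1/\tau$.

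As $Ra_j-u_j\in2R\mathcal C$, inequality (9) implies
$$\sum_{j\in I}(\nu_j-\nu_j')(Ra_j-u_j)\le27R^2|I|/m+2R|I|(\zeta+3\xi).$$
By Lemma 5,
$$(\nu_j-\nu_j')(u_j)=(\nu_j-\nu_j')(z_j')-c_j'(\nu_j-\nu_j')(1)\le\Phi(\nu_j)-\Phi(\nu_j')+6R\xi.$$
Sum this over $j$ and add it to the previous inequality. Divide by $R$ and maximize over $a\in\mathcal A^I$. ∎

### C.3 Bound for Continual Tasks

**Accuracy.** Each index takes part in at most $L$ distillations. For its first, apply Lemma 6 with $\nu_j=Q_j$ and $\zeta=\eta$, using (5). For each later one, take $\nu_j$ to be the preceding $\nu_j'$ and $\zeta=\xi$, using (8).

Sum Lemma 6 over all distillations up to task $t$, and use the triangle inequality for $\|\cdot\|_{J_t}$. For each index, the potential differences telescope to at most $\Phi(Q_j)\le\Lambda$. Replacing the current $P_{z_j}$ by $\hat P^t_{z_j}$ costs a further $\xi$. Hence
$$\frac{\|(Q_j-\hat P^t_{z_j})_j\|_{J_t}}{|J_t|}\le\frac\Lambda R+\frac{27RL}m+2\eta+14L\xi+\xi\le5\eta.$$
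Each surrogate has mass at most $1+4\xi\le2$. Lemma 1 now proves $\epsilon$-optimality.

**Memory.** The $i$-th Frank–Wolfe iterate is $R\sum_{l\le i}\frac{2l}{i(i+1)}a^{(l)}$, where $a^{(l)}\in\mathcal A^I$. A block is thus described by the number $i$, at most $m$ backbones, and at most $m$ tests and one intercept per index. Each test takes $2b+1$ bits, and each intercept takes $O(\log(R/\xi))=O(m)$ bits.

Between tasks, there is at most one block at each level below $L$. A level-$L$ block covers $2^{L-1}\ge\min\{T,D\}$ tasks, so there are at most $1+T/D$ of them. The total memory is
$$O\big(mD(L+T/D)+Kmb\big)=O\big(m(LD+Kb)\big),$$
with $m=O(L\Lambda/\epsilon^2)$.

**Computation.** There are at most $2T$ distillations. Each makes $m+1$ calls to the classification oracle, which yield all steps and duality gaps. Each task makes one call to the ranking oracle. The remaining work evaluates logits on the current samples and solves for the intercepts. ∎

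## D Proof of Theorem 3 and Corollary 1

**Lemma 7.** *Let $\pi$ be a distribution on $q\ge2$ points, and let $\pi_0$ be uniform. Then*
$$\frac q{q-1}\|\pi-\pi_0\|_2^2\le\frac2{\ln q}\,\mathrm{KL}(\pi\|\pi_0).$$

*Proof.* For $0\le x\le q$, Taylor's formula gives
$$x\ln x-x+1=(x-1)^2\int_0^1\frac{1-\theta}{1+\theta(x-1)}\,d\theta\ge(x-1)^2\int_0^1\frac{1-\theta}{1+\theta(q-1)}\,d\theta.$$
The last integrand is a product of two decreasing functions. By Chebyshev's integral inequality, its integral is at least $\frac12\cdot\frac{\ln q}{q-1}$. Put $x=q\pi(v)$ and average over $v$. ∎

### D.1 The Construction

Let $q$ be the largest power of two not exceeding $1/\tau$. Let $p$ be the largest power of two not exceeding $(100\epsilon)^{-2}$. Identify $[p]$ and $[q]$ with vector spaces over $\mathbb F_2$. For $r=(r_1,r_2)$ with $r_2\ne0$, define
$$\chi_r(i,v)=(-1)^{\langle r_1,i\rangle+\langle r_2,v\rangle}.$$
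These $p(q-1)$ characters are orthogonal, and each sums to zero over $v$ for every $i$. The condition on $D$ gives $\log_2(pq)\le D/2$.

Let $P$ be uniform on $\mathcal X=[E]\times[p]\times[q]$, with $E$ specified below. For $s\in\{\pm1\}^E$, define the scorer $f_{r,s}(e,i,v)=s_e\chi_r(i,v)$.

Call the first $K_0=\lfloor K/2\rfloor$ labels *old* and the others *new*. Old label $k$ has a uniformly random table $y_k:[E]\times[p]\to[q]$, and is positive exactly when $v=y_k(e,i)$. Every new label is positive exactly when $\chi_r(i,v)=1$, for one uniformly random $r$ independent of the tables. All label frequencies lie in $[\tau,1/2]$, so Assumption 1 holds.

We distinguish two cases.

- **If $Kb\ge D$,** let $E=b$. A backbone specifies a character, and a head specifies $s$. The tables are independent. A *cell* is a pair $(k,e)$ with $k$ old.
- **If $Kb<D$,** let $E=\lfloor D/2\rfloor$. A backbone specifies a character $r'$ and a vector $s$. A one-bit head selects $f_{r',s}$ or $f_{r',\mathbf1}$. All old labels share one table. A *cell* is an element $e\in[E]$.

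In both cases the architecture meets the size limits, and there are $C\ge W/6$ cells. Each cell $c$ contains $p$ table entries $y(c,i)$, and all $Cp$ entries are independent and uniform. Put
$$\beta_c=\frac1p\sum_{i}\chi_r(i,y(c,i)),\qquad\Gamma^*=\frac1C\sum_c|\beta_c|.$$

### D.2 An Accurate Learner Predicts the Signs

A $\pm1$-valued scorer $f$ has AUC $\frac12+\frac14(P_k^+-P_k^-)(f)$. Every scorer here has $P(f)=0$, so its AUC on an old label is $\frac12+\frac q{4(q-1)}P_k^+(f)$. On a new label, $f_{r,\mathbf1}$ has AUC $1$, and every $f_{r',s}$ with $r'\ne r$ has AUC $1/2$.

Define
$$v_0=1-\frac{K_0}{2K},\qquad\alpha=\frac{K_0}K\cdot\frac q{4(q-1)}\ge\frac1{12}.$$
Using the character $r$ and the signs of the $\beta_c$ gives a network with Macro-AUC $v_0+\alpha\Gamma^*$.

The learner's final network has Macro-AUC at most $v_0+\alpha\Gamma$, where $\Gamma=C^{-1}\sum_c\hat s_c\beta_c$ and $\hat s_c\in[-1,1]$ is defined as follows.

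- If the network uses $r$, let $\hat s_c$ be its sign on cell $c$. In the second case of the construction, average this sign over the old labels.
- If it uses another character, let $\hat s_c=0$. Its Macro-AUC is then at most $(K_0+(K-K_0)/2)/K\le v_0$.

Thus $\Gamma\ge\Gamma^*-12\epsilon$ with probability at least $0.99$, and always $\Gamma\ge-\Gamma^*$.

Each $p\beta_c$ is a sum of $p$ independent uniform signs, so $\mathbb E\beta_c^2=1/p$ and $\mathbb E\beta_c^4\le3/p^2$. Hölder's inequality gives $\mathbb E\Gamma^*\ge1/\sqrt{3p}$, and Jensen's inequality gives $\mathbb E(\Gamma^*)^2\le1/p$. Applying Cauchy–Schwarz on the failure event,
$$\mathbb E\Gamma\ge\frac1{\sqrt{3p}}-12\epsilon-2\sqrt{\frac{0.01}p}\ge\frac1{4\sqrt p}.\tag{10}$$

### D.3 Predicting the Signs Requires Memory

Let $\mathcal M$ be the state after the last old label. The character $r$ is independent of $\mathcal M$ and the tables. The later data depend only on $r$. Hence, given $(\mathcal M,r)$, the vector $\hat s$ is independent of the tables.

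Let $\pi_{c,i}$ be the posterior of $y(c,i)$ given $\mathcal M$. Then
$$\bar\beta_c:=\mathbb E[\beta_c\mid\mathcal M,r]=\frac1p\sum_{i,v}\chi_r(i,v)\big(\pi_{c,i}(v)-1/q\big),\qquad\mathbb E\Gamma\le\frac1C\sum_c\mathbb E|\bar\beta_c|.$$
By Parseval's identity and Lemma 7,
$$\mathbb E_r\bar\beta_c^2\le\frac q{(q-1)p^2}\sum_i\|\pi_{c,i}-\pi_0\|_2^2\le\frac2{p^2\ln q}\sum_i\mathrm{KL}(\pi_{c,i}\|\pi_0).$$
Because the table entries are independent,
$$\sum_{c,i}\mathbb E\,\mathrm{KL}(\pi_{c,i}\|\pi_0)=\sum_{c,i}I(y(c,i);\mathcal M)\le I(y;\mathcal M)\le S\ln2.$$
Cauchy–Schwarz now gives $(\mathbb E\Gamma)^2\le2S/(Cp^2\log_2q)$. Together with (10),
$$S\ge\frac{Cp\log_2q}{32}.$$
Finally, $C\ge W/6$, $p\ge\frac12(100\epsilon)^{-2}$ and $\log_2q\ge\frac12\log_2(1/\tau)$. This proves Theorem 3. ∎

### D.4 Proof of Corollary 1

For the lower bound, apply Theorem 3 with $\tau=2^{-\lfloor B/2\rfloor}$. Its size condition holds because $4\log_2(1/(\tau\epsilon))\le3B\le D$. Its input space has at most $W\epsilon^{-2}2^{B/2}\le2^B$ elements. A learner without unlabeled data is a special case of the learners covered by that theorem, so it needs $\Omega(WB/\epsilon^2)$ bits.

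For the matching upper bound, store the first $s_t$ raw examples of each class-conditional distribution. This takes $O(WB/\epsilon^2)$ bits. The sampling step of Lemma 4, with $Q_j$ in place of $\tilde Q_j$, and Lemma 1 give $\epsilon$-optimality.

With unlabeled draws from the uniform mixture, Assumption 1 holds with $\tau=1/(2K)$. Theorem 1 then gives $O(W\log K/\epsilon^2)$ bits. ∎
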